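\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\CDTW}{CDTW}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\seg}{seg}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}{Claim}

\title{Shared Randomness Makes Transport-Based Time Warping Stable under
Bounded Noise, up to a Subpolynomial Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time series that differ by a time warp can be aligned by optimal transport: each signal is assigned a probability measure, and two signals are matched by the monotone map between their measures. Aldroubi et al.\ showed that this succeeds for exact warps. We determine, up to a subpolynomial factor, how well the approach can tolerate bounded noise. Consider continuous real signals that change level at most $n$ times at amplitude resolution $\eps$. We construct measures, each depending only on its own signal and a shared random seed, for which the expected mismatch at every fixed time is at most $n^{o(1)}(d_F+\eps)$, where $d_F$ is the Fr\'echet distance. Every deterministic assignment loses a factor $\Omega(\sqrt n)$. Consequently, under arbitrary warps and bounded noise, nearest neighbor classification by transport has the margin guarantee of continuous dynamic time warping (CDTW) up to the factor $n^{o(1)}$. For $1$-Lipschitz signals with CDTW at most $c\le 1/2$, the expected alignment cost is at most $n^{o(1)}(\sqrt c+1/n)$, and the exponent $1/2$ is optimal. Two measures are compared in nearly linear time. Computing one measure takes quasi-polynomial time, or polynomial time if $n^{o(1)}$ is relaxed to any fixed positive power of $n$.
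\end{abstract}

\section{Introduction}

In many time series classification problems, signals from one class have a common shape but traverse it at different speeds. Distance-based methods remove this variability by aligning two signals before comparing them. The standard example is Dynamic Time Warping (DTW) \cite{SC}, which remains a strong baseline \cite{Bag}. Such methods can be divided into three families, according to how the alignment is obtained.

Pairwise methods solve an optimization problem for each pair. They include DTW, its continuous version CDTW, and the Fr\'echet distance, which can now be approximated within a constant factor in time $O(n^{1+\gamma})$ for each fixed $\gamma>0$ \cite{HWZ}. These quantities change by $O(\sigma)$ under noise of amplitude $\sigma$. However, the optimization is repeated for every pair, and the resulting alignments need not fit on a common time axis.

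Transport methods give each signal its own clock, and then match equal clock readings. Canonical parametrizations of this kind go back at least to Morse \cite{Morse}. Aldroubi, D\'iaz Mart\'in, Medri, Pas, Rohde and Rubaiyat \cite{A} use the clock with density $|s'|/\|s'\|_1$. They prove that the resulting divergence $d_T$ vanishes on warping classes, and they observe that its accuracy on real data is correlated with that of DTW. Their guarantees concern noiseless signals, and this restriction is essential. If $\sigma\sin(\omega t)$ is added to a $C^1$ signal, then for any $\sigma>0$ the clock tends to the uniform one as $\omega\to\infty$, so all information about the warp is lost.

Randomized methods also process each input separately, but with a shared seed. For the Fr\'echet distance, the hash functions of Driemel and Silvestri \cite{DS} and of Driemel and Psarros \cite{DP} reach constant collision probability at the price of a factor linear in the number of vertices. For strings, Ostrovsky and Rabani \cite{OR} embed edit distance into $\ell_1$ with subpolynomial distortion, although their embedding is not an alignment. Embeddings that do align their inputs were given with quadratic loss in \cite{CGK}, and with logarithmic loss for permutations in \cite{CGKK}. These string results bound the total number of mismatched symbols. That is insufficient for the model of \cite{A}, where a warp may spend nearly all of its time on a single feature.

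In this article we ask whether any choice of clocks has the stability of the pairwise methods. We prove that with a shared seed the answer is yes, up to a subpolynomial factor and in expectation at each individual time. To our knowledge, no such bound was known, even without a restriction on running time.

Several ingredients come from earlier work. The recursion over windows of shifted starting points follows \cite{OR}, and the choice of a starting point by its content appears in \cite{CGKK}. Our clocks average the classical play operator \cite{KP,LG}. Isolating a candidate by a few coordinate tests is in the spirit of \cite{Vish,Ind}, and we stabilize choices by the exponential shifts of \cite{MPX}. The new ingredient is a family of Lipschitz functions which certify that a single feature keeps its place. The certificates of one level serve as the tests by which the level above chooses its starting points.

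\medskip
\textbf{Summary of contributions:}
\begin{itemize}
\item For signals with at most $n$ level changes at resolution $\eps$, we construct a random transport alignment with expected pointwise mismatch $n^{o(1)}(d_F+\eps)$. Deterministic rules lose a factor $\Omega(\sqrt n)$. Theorem \ref{thm:main} and Proposition \ref{prop:det}.
\item For Lipschitz signals, we find the optimal exponent with which CDTW controls the expected cost of a transport alignment. It is $1/2$. Theorem \ref{thm:sqrt}.
\item We bound the classification error with one noisy training sample per atomic class, in terms of the CDTW margin. Theorem \ref{thm:class}.
\end{itemize}

\textbf{Organization of the paper:} Section \ref{sec:prelim} fixes notation. Sections \ref{sec:model} and \ref{sec:rel} state the results, and Section \ref{sec:proofs} gives the construction and the proofs.

\medskip
\textbf{Keywords:} Signal Classification, Time Warping, Optimal Transport, Fr\'echet Distance, Noise Stability.

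\section{Preliminaries}\label{sec:prelim}

A \emph{signal} is a continuous function $s:[0,1]\to\R$. Logarithms are natural unless a base is shown.

\subsection{Warping dissimilarities}

Let $\mathcal G$ be the set of continuous non-decreasing maps of $[0,1]$ onto itself. Define
\begin{align*}
\CDTW(s,\phi)&=\inf_{g_1,g_2\in\mathcal G}\int_0^1|s\circ g_1-\phi\circ g_2|\,(dg_1+dg_2),\\
d_F(s,\phi)&=\inf_{g_1,g_2\in\mathcal G}\|s\circ g_1-\phi\circ g_2\|_\infty .
\end{align*}
By uniform approximation, both infima may be restricted to piecewise linear warps, so the first definition agrees with that of \cite{A}. The Fr\'echet distance $d_F$ is a pseudometric, and $\CDTW\le 2d_F$.

\subsection{One-dimensional transport rules}

\begin{definition}
A \emph{transport rule} on a class of signals assigns to each signal $s$ a probability measure on $[0,1]$ with full support. We write $F_s$ for its distribution function and $g_s(u)=\inf\{t:F_s(t)>u\}$ for its quantile function, where $\inf\emptyset=1$. A \emph{random rule} is a probability distribution on rules. One draw is used for all signals.
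\end{definition}

Full support gives $g_s\in\mathcal G$ and $g_s\circ F_s=\mathrm{id}$. The curve $(g_s,g_\phi)$ carries the optimal transport plan between the two measures, and the associated monotone map is $g^s_\phi=g_\phi\circ F_s$. The cost of this alignment is
\[
d_R(s,\phi)=\int_0^1|s(t)-\phi(g^s_\phi(t))|\,dt+\int_0^1|\phi(t)-s(g^\phi_s(t))|\,dt .
\]
Since $F_s$ pushes Lebesgue measure to $dg_s$, this is the CDTW integral along $(g_s,g_\phi)$. Thus every rule satisfies
\begin{equation}\label{eq:lower}
\CDTW(s,\phi)\le d_R(s,\phi).
\end{equation}
We use the CDTW integrand, in place of the weighted squared integrand of $d_T$, in order to have \eqref{eq:lower}.

\section{Noisy Model Class and Classification Problem}\label{sec:model}

\subsection{The model class}

Following \cite{A}, the \emph{atomic class} of a template $\phi$ consists of the signals $s$ with $s\circ g_1=\phi\circ g_2$ for some $g_1,g_2\in\mathcal G$. A \emph{class} is a finite union of atomic classes. A \emph{$\sigma$-noisy sample} is a member of an atomic class plus an arbitrary continuous function bounded in absolute value by $\sigma$.

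\begin{problem}\label{prob}
Suppose that all templates have total variation at most $V$. Given finitely many labeled $\sigma$-noisy samples, at least one from each atomic class, find the class of a new $\sigma$-noisy sample.
\end{problem}

Noisy signals may have infinite variation, so we measure their complexity at a fixed resolution.

\begin{definition}\label{def:walk}
Given $s$ and $\eps>0$, put $T_0=0$ and $x_0=\lfloor s(0)/\eps\rfloor$. Let $T_{\tau+1}$ be the first $t\in(T_\tau,1)$ with $|s(t)/\eps-x_\tau|=1$, and put $x_{\tau+1}=s(T_{\tau+1})/\eps$. By uniform continuity the process ends at some index $N$, and we set $T_{N+1}=1$. We call $(x_0,\dots,x_N)$ the \emph{walk} of $s$. The class $\X_{n,\eps}$ consists of the signals with $N\le n$.
\end{definition}

A signal of variation $V$ has $N\le 1+V/\eps$. In Problem \ref{prob}, with $\eps=4\sigma$, every step after the first uses at least $2\sigma$ of the variation of the clean signal. Hence
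\begin{equation}\label{eq:count}
N\le 1+V/(2\sigma).
\end{equation}

\subsection{Deterministic rules}

The instability of $d_T$ cannot be removed by a better deterministic choice of measure.

\begin{proposition}[Proof in Section \ref{sec:det}]\label{prop:det}
Let $k\ge1$ be an integer and $n\ge 11k^2$. For every transport rule on $\X_{n,\eps}$ there are $s,\phi\in\X_{n,\eps}$ with $d_F(s,\phi)\le\eps$ and
\[
\sup_t|s(t)-\phi(g^s_\phi(t))|\ge k\eps/3 .
\]
\end{proposition}

\subsection{A stable random rule}

For an absolute constant $C$, write $D_r(n)=n^{2/r}(\log n)^{Cr^2}$.

\begin{theorem}[Pointwise stability -- Proof in Sections \ref{sec:clocks}--\ref{sec:mainproof}]\label{thm:main}
Let $n\ge24$ and $1\le r\le\log n$ be integers, and let $\eps>0$. There is a random transport rule on $\X_{n,\eps}$ with the following property. For every $s\in\X_{n,\eps}$ and $t\in[0,1]$ there is a random variable $Y$ with $\E Y\le D_r(n)$ such that, simultaneously for all $\phi\in\X_{n,\eps}$,
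\begin{equation}\label{eq:main}
|s(t)-\phi(g^s_\phi(t))|\le Y\,\bigl(d_F(s,\phi)+\eps\bigr).
\end{equation}
In particular, for every fixed pair,
\begin{equation}\label{eq:cost}
\E\, d_R(s,\phi)\le 2D_r(n)\bigl(d_F(s,\phi)+\eps\bigr).
\end{equation}
\end{theorem}

The choice $r=\lceil(\log n/\log\log n)^{1/3}\rceil$ gives
\[
D_r(n)=\exp\Bigl(O\bigl((\log n)^{2/3}(\log\log n)^{1/3}\bigr)\Bigr)=n^{o(1)} .
\]
The linear dependence on $d_F$ cannot be improved, as constant signals show. In \eqref{eq:main}, the signal $\phi$ may be chosen after the seed is revealed.

\medskip
\textbf{Computational cost:} We count operations on real numbers, including logarithms and exponentials. Given the walk of $s$ and the seed, its measure is computed in $n^{O(r^2)}$ operations. Given two such measures, the maps $g^s_\phi$ and $g^\phi_s$ are computed in $O(r^2n)$ operations.

\medskip
The construction cuts a signal into pieces using a smoothed variation clock. Noise makes that clock drift, so we restart it for each piece at a nearby index, called an \emph{anchor}. In a nearly periodic stretch, two close signals cannot be expected to choose corresponding anchors. It suffices that they choose anchors from which the rest of the construction looks alike. We therefore describe each candidate anchor by a vector which records, for every possible feature, how much noise is needed to dislodge it. We then select stably among these vectors in the maximum norm. In this norm a rare feature counts as much as a common one, which is why the guarantee holds at each time.

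\section{Relation between $d_R$ and CDTW and classification with noise}\label{sec:rel}

In \cite{A}, transport is related to CDTW through their zero sets. The next theorem gives the quantitative relation.

\begin{theorem}[Proof in Section \ref{sec:cons}]\label{thm:sqrt}
\ 
\begin{enumerate}
\item Take the rule of Theorem \ref{thm:main} with $\eps=1/(n-1)$. If $s,\phi$ are $1$-Lipschitz and $\CDTW(s,\phi)\le c\le1/2$, then
\[
\E\, d_R(s,\phi)\le 2D_r(n)\bigl(\sqrt{2c}+\eps\bigr).
\]
\item For every random transport rule on the $1$-Lipschitz signals and every $0<c\le1/32$, some pair has $\CDTW(s,\phi)\le c$ and $\E\,d_R(s,\phi)\ge\sqrt c/9$.
\end{enumerate}
\end{theorem}

The classifier draws one seed, computes the measure of each signal once, and returns the class of a training sample that minimizes $d_R$.

\begin{theorem}[Classification guarantee -- Proof in Section \ref{sec:cons}]\label{thm:class}
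In Problem \ref{prob} with $\sigma>0$, use the rule of Theorem \ref{thm:main} with $\eps=4\sigma$ and $n\ge1+V/(2\sigma)$, drawn independently of the data. Suppose that the new sample has CDTW at least $\Gamma>0$ from every training sample of another class. Then the probability of misclassification is at most
\[
12\,D_r(n)\,\sigma/\Gamma .
\]
\end{theorem}

The bound does not depend on the warps or on the number of training samples. For comparison, two samples of one atomic class have CDTW at most $4\sigma$, and equality can occur. The corresponding guarantee for CDTW itself therefore requires $\Gamma>4\sigma$.

\begin{remark}
The variable $Y$ depends on $t$, and we do not bound the expected maximum mismatch over all times. The preprocessing is far slower than that of $d_T$, and we make no claim of practical efficiency. We do not know whether it can be made nearly linear, or whether $n^{o(1)}$ can be replaced by a power of $\log n$.
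\end{remark}

\section{Formal Statements and Proofs}\label{sec:proofs}

In Sections \ref{sec:clocks}--\ref{sec:mainproof} we rescale so that $\eps=1$. We also put $b=\max\{24,\lceil n^{1/r}\rceil\}$ and replace $n$ by $b^r$. This changes $\log n$ and $n^{1/r}$ by bounded factors. The numbers $b,b^2,\dots,b^r=n$ are called \emph{scales}.

\subsection{Walks and clocks}\label{sec:clocks}

A \emph{walk} is an integer sequence with at most $n$ steps, each equal to $\pm1$. A \emph{coupling} of two finite sequences is a list of index pairs, going from the two first indices to the two last ones, in which each index advances by $0$ or $1$ at every step. Its \emph{width} is the largest distance between paired terms. For vector-valued terms we use the maximum norm. The least width is the discrete Fr\'echet distance, denoted $\dist$.

A \emph{pointed walk} is a pair $p=(x,\pi)$, where $\pi$ is an index of $x$. The distance between $(x,\pi)$ and $(\bar x,\bar\pi)$ is the least width of a coupling of $x$ and $\bar x$ that contains $(\pi,\bar\pi)$.

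For an integer $c\ge0$, the \emph{play operator} is defined as follows. Put $P_c(0)=x_0$, and let $P_c(\tau)$ be the point of $[x_\tau-c,x_\tau+c]$ nearest to $P_c(\tau-1)$. For $\pi\le\tau$, let $W_c(\pi,\tau)$ be the variation of $P_c$ between these indices. For a scale $a$, let $w_a$ be the probability vector on $\{0,\dots,a-1\}$ with $w_a(c)$ proportional to $n^{2c/a}$. Define the \emph{clock} and the \emph{displacement}
\[
V_a(\pi,\tau)=\sum_{c=0}^{a-1}w_a(c)W_c(\pi,\tau),\qquad
A(\pi,\tau)=\bigl(x_\tau-x_\pi,\ (V_a(\pi,\tau))_a\bigr).
\]
Displacements lie in $\mathbb A=\R\times[0,\infty)^r$. We give this space the metric
\[
\varrho(\alpha,\beta)=\max\Bigl\{\tfrac12|\alpha_0-\beta_0|,\ \max_a|\psi_a(\alpha_a)-\psi_a(\beta_a)|\Bigr\},
\qquad \psi_a(v)=\frac{a\log(a+v)}{2\log n}.
\]
Finally, put $h(a,J)=a/(6J\log n)$.

\begin{lemma}\label{lem:clock}
\ 
\begin{enumerate}
\item[(a)] $A$ is additive over consecutive intervals. Also, $0\le V_a(\tau,\tau+1)\le1$ and $|x_\tau-x_\pi|\le V_a(\pi,\tau)+2a$.
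\item[(b)] If a coupling of $x$ and $\bar x$ of width $d$ passes through $(\pi,\bar\pi)$ and then through $(\tau,\bar\tau)$, then $\varrho\bigl(A(\pi,\tau),\bar A(\bar\pi,\bar\tau)\bigr)\le d$. Here bars refer to $\bar x$.
\item[(c)] $\varrho(\alpha+\beta,\alpha'+\beta')\le\varrho(\alpha,\alpha')+\varrho(\beta,\beta')$. Also, $\varrho(\alpha,\lfloor\alpha\rfloor)\le1/2$, with coordinatewise rounding.
\item[(d)] Let $L\ge a$, $J\ge1$, $0\le v\le JL$, $v'\ge0$ and $0<\zeta\le1$. If $|\psi_a(v)-\psi_a(v')|<\zeta h(a,J)$, then $|v-v'|<\zeta L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $P_c$ moves by at most $1$ per step and stays within $c$ of $x$. Part (c) holds because $\psi_a$ is increasing and concave, with $\psi_a'\le1/2$. Part (d) holds because $\psi_a'\ge h(a,J)/L$ on $[0,(J+1)L]$.

For (b), repeating terms does not affect the play operator. We may therefore index both walks by the coupling, so that $|x_\tau-\bar x_\tau|\le d$ for all $\tau$. The first coordinate of $A$ and the case $d=0$ are immediate, so let $d\ge1$.

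Put $z=P_c$ and $y=\bar P_{c+d}$. Each update of the play operator is a median of three numbers, so induction gives $|y_\tau-z_\tau|\le2d$. Since $|z_\tau-\bar x_\tau|\le c+d$, the projection $y_\tau$ lies between $y_{\tau-1}$ and $z_\tau$. Thus
\[
|y_\tau-y_{\tau-1}|+|y_\tau-z_\tau|=|y_{\tau-1}-z_\tau|\le|y_{\tau-1}-z_{\tau-1}|+|z_\tau-z_{\tau-1}|.
\]
Summing over the interval in question gives $\bar W_{c+d}\le W_c+2d$.

Suppose that $d\le a/2$. For $c<d$ we have $w_a(c)\le n^{2(c-a+1)/a}\le1/n$ and $\bar W_c\le n$. For the other terms we use $w_a(c+d)=n^{2d/a}w_a(c)$. This gives $\bar V_a\le n^{2d/a}V_a+3d$. Since $1+3d/a\le n^{2d/a}$,
\[
a+\bar V_a\le n^{2d/a}(a+V_a).
\]
For $d>a/2$ the same inequality follows from $a+\bar V_a\le a+n\le an$. Taking logarithms and exchanging the two walks proves (b).
\end{proof}

\subsection{Stable selection in the maximum norm}

A selected term of a sequence jumps when the sequence moves. The next lemma accompanies the selected term by a Lipschitz vector that certifies its large coordinates.

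\begin{lemma}\label{lem:select}
Let $\mathcal I$ be a finite set containing $0$, and let $n^{-2}\le h\le n$. Consider the sequences $Z$ of at most $n+1$ points in $[-n,n]^{\mathcal I}$ that have a term with $z_0=0$. There is a random procedure which selects, for every such $Z$, a position of $Z$ with term $z^*$, and which also outputs $\hat z\in[0,n]^{\mathcal I}$. For every outcome of the randomness:
\begin{enumerate}
\item[(a)] $z^*_0\ge-h$;
\item[(b)] $\hat z_q>0$ implies $z^*_q>0$;
\item[(c)] $\|\hat z(Z)-\hat z(Z')\|_\infty\le\dist(Z,Z')$.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(d)] For each $Z$ there is a random variable $K\in[1,\infty]$ with $\E\min(K,n)=O(\log^6(n|\mathcal I|))$ such that $\hat z_q\ge\rho/K$ whenever $q\in\mathcal I$, $1\le\rho\le h$ and $z^*_q\ge\rho$.
\end{enumerate}
The procedure takes $(n|\mathcal I|)^{O(1)}$ operations.
\end{lemma}

\begin{proof}
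A \emph{box} $B$ is a system of lower and upper bounds on the coordinates, possibly infinite. Write $B[e]$ for the box with every bound relaxed by $e$, where a negative $e$ tightens the bounds. Write $Z\cap B$ for the subsequence of terms in $B$. Let $\seg_\rho$ be the least number of consecutive blocks, each of diameter at most $\rho$, into which a sequence can be divided.

Put $\lambda=\lceil\log_2(n+2)\rceil$ and $\gamma_k=h(8\lambda)^{-k}$. Let $k^*$ be the least $k\ge1$ with $24\lambda\gamma_k\le1$. Then $k^*=O(\log n)$.

\medskip
\textbf{Step 1: the procedure.}
Start from $B_0=\{z_0\ge0\}$ and run rounds $k=1,\dots,k^*$. Round $k$ uses $\gamma=\gamma_k$. Its state is a pair $(B,l)$, initially $(B_{k-1},0)$, which satisfies
\begin{equation}\label{eq:inv}
Z\cap B\ne\emptyset,\qquad \seg_{2l\gamma}\bigl(Z\cap B[5(\lambda-l)\gamma]\bigr)\le(n+1)2^{-l}.
\end{equation}
This holds for $l=0$ and is impossible for $l=\lambda$. In each state there are the following options.
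\begin{itemize}
\item \emph{Stop:} end the round with $B_k=B$. This option is valid with slack $e$ if
\[
\diam\bigl(Z\cap B[2\gamma+e]\bigr)\le12\lambda\gamma-2e .
\]
\item \emph{Cut at $(q,c)$,} for $q\in\mathcal I$ and $c\in\gamma\Z\cap[-n,n]$: move to $(B',l+1)$, where $B'=B[4\gamma]\cap\{|z_q-c|\le2\gamma\}$. This option is valid with slack $e$ if $Z\cap B'[-e]\neq\emptyset$ and
\[
\seg_{2(l+1)\gamma-2e}\bigl(Z\cap B'[5(\lambda-l-1)\gamma+e]\bigr)\le(n+1)2^{-l-1}.
\]
\end{itemize}
Validity persists when $e$ decreases. The \emph{score} of an option is the supremum of its valid slacks in $[0,\gamma]$, or $0$ if there are none.

\begin{claim}[See proof below]\label{cl:score}
For a fixed state, each score is a $1$-Lipschitz function of $Z$. If \eqref{eq:inv} holds, some option has score $\gamma$.
\end{claim}

For each $k$, each $l<\lambda$ and each option, draw an independent exponential variable $\xi$ of mean $1$. These variables are shared by all sequences. There are $(n|\mathcal I|)^{O(1)}$ of them, so for some $\Lambda=O(\log(n|\mathcal I|))$ they are all at most $\Lambda$ with probability at least $1-1/n$. Choose the option that maximizes
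\[
\text{score}+\frac{\gamma}{2\Lambda}\min(\xi,\Lambda),
\]
breaking ties in a fixed order. By Claim \ref{cl:score}, the winner has score at least $\gamma/2$ and is therefore valid with slack $0$. Thus \eqref{eq:inv} is maintained, and each round has at most $\lambda$ decisions. At the end, let $z^*$ be the first term of $Z$ in $B_{k^*}$.

Since $B_k\subset B_{k-1}[4\lambda\gamma_k]=B_{k-1}[\gamma_{k-1}/2]$, we have
\begin{equation}\label{eq:nested}
z^*\in B_k[\gamma_k]\quad(k\ge0),\qquad
\diam\bigl(Z\cap B_k[2\gamma_k]\bigr)\le12\lambda\gamma_k\quad(k\ge1).
\end{equation}
The case $k=0$ gives (a).

\medskip
\textbf{Step 2: the certificate.}
The \emph{gap} of a decision is the difference between its two largest perturbed scores. It is at most $3\gamma/2$. Let $G_k$ be half the smallest gap in rounds $1,\dots,k$. Define
\[
f_{k,q}=\min_{z\in Z}\max\Bigl\{z_q,\ \inf_{y\in B_k[\gamma_k]}\|z-y\|_\infty\Bigr\},
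\qquad
\hat z_q=\max_{1\le k\le k^*}\min\{G_k,f_{k,q}\}.
\]
Then $0\le\hat z_q\le n$. Taking $z=z^*$ in the minimum proves (b).

For (c), let $d=\dist(Z,Z')$. It suffices to prove $\hat z_q(Z')\ge\hat z_q(Z)-d$ when the right side is positive. Let $k$ attain the maximum for $Z$. Every gap in the first $k$ rounds for $Z$ then exceeds $2d$. By Claim \ref{cl:score} and induction, $Z'$ makes the same decisions in these rounds, and each gap changes by at most $2d$. So $B_k$ is the same for both sequences, and both $G_k$ and $f_{k,q}$ change by at most $d$.

\medskip
\textbf{Step 3: the size of the certificate.}
Let $K_0\ge1$ be the largest value of $2\gamma/\text{gap}$ over all decisions, so that $G_k\ge\gamma_k/K_0$. Condition on the variables used before a given decision. By Lemma \ref{lem:exp}, the gap computed without truncating the $\xi$'s is at most $2\gamma/y$ with probability at most $4\Lambda/y$. A union bound gives
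\[
\Pr(K_0\ge y)\le \frac1n+\frac{4\Lambda\lambda k^*}{y},\qquad\text{so}\qquad
\E\min(K_0,n)=O(\Lambda\log^3n).
\]
Now let $1\le\rho\le h$ and $z^*_q\ge\rho$. Take the least $k\ge1$ with $24\lambda\gamma_k\le\rho$. Then $k\le k^*$ and $\gamma_k\ge\rho/(192\lambda^2)$. By \eqref{eq:nested}, a term in $B_k[2\gamma_k]$ has $z_q\ge\rho-12\lambda\gamma_k\ge\gamma_k$. Every other term is at distance at least $\gamma_k$ from $B_k[\gamma_k]$. Hence $f_{k,q}\ge\gamma_k$, and (d) holds with $K=192\lambda^2K_0$.

Finally, $\seg$ is computed greedily. The validity of an option can change only at slacks where a term enters a box, or where the allowed diameter equals the distance between two terms. There are polynomially many such slacks, which proves the time bound.
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:score}]
Suppose that an option is valid for $Z$ with slack $e\ge d=\dist(Z,Z')$. Send each position of $Z'$ to its first partner in an optimal coupling. This map is monotone and moves terms by at most $d$. It pulls consecutive blocks back to consecutive blocks, increasing their diameters by at most $2d$. Also, a term of $Z$ in $B'[-e]$ has a partner in $B'[-e+d]$. So the option is valid for $Z'$ with slack $e-d$. This proves the first assertion.

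For the second, suppose that stopping is not valid with slack $\gamma$. Then two terms $z,z'\in B[3\gamma]$ satisfy $|z_q-z'_q|>(12\lambda-2)\gamma$ for some $q$. Choose grid points $c,c'$ within $\gamma$ of $z_q,z'_q$. The cuts at $(q,c)$ and $(q,c')$ both meet the nonemptiness condition with slack $\gamma$.

Their enlarged boxes $B'[5(\lambda-l-1)\gamma+\gamma]$ lie in $B[5(\lambda-l)\gamma]$. They also confine coordinate $q$ to within $(5\lambda-2)\gamma$ of $c$ and $c'$, respectively. As $|c-c'|>(12\lambda-4)\gamma$, these two boxes are more than $2\lambda\gamma$ apart. No block of an optimal division in \eqref{eq:inv} meets both. One of them therefore meets at most half of the blocks, and its cut is valid with slack $\gamma$.
\end{proof}

\subsection{Labels and margins}

A \emph{level} is a pair of scales $(a,L)$ with $a\le L$. At this level we cut into pieces of length about $L$ in the clock $V_a$. Order the levels by decreasing $a$ and, for equal $a$, by decreasing $L$. Number them $1,\dots,R$, where $R=r(r+1)/2$.

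A \emph{center} is an integer point of $[-n,n]\times[0,n]^r$, and a \emph{radius} is an element of $\{1,\dots,n\}$. Words have digits in $\{0,\dots,n\}$.

\begin{definition}\label{def:scheme}
For $1\le i\le R+1$, a \emph{scheme of level $i$} consists of the following data.
\begin{enumerate}
\item For each pointed walk $p=(x,\pi)$ and each index $\tau\ge\pi$, a \emph{label} $\ell_p(\tau)$. This is a word of length $R+1-i$, lexicographically non-decreasing in $\tau$.
\item For each word $w$ of length at most $R+1-i$, center $\alpha$ and radius $\rho$, a \emph{margin} $M_{w,\alpha,\rho}$. This is a $1$-Lipschitz function from pointed walks to $[0,n]$ with the following property. If $M_{w,\alpha,\rho}(x,\pi)>0$, then some $\tau\ge\pi$ has a label beginning with $w$ and satisfies $\varrho(A(\pi,\tau),\alpha)<\rho$.
\end{enumerate}
\end{definition}

For the empty word we always take
\begin{equation}\label{eq:empty}
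M_{\emptyset,\alpha,\rho}(x,\pi)=\max_{\tau\ge\pi}\bigl(\rho-\varrho(A(\pi,\tau),\alpha)\bigr)^+,
\end{equation}
which is $1$-Lipschitz by Lemma \ref{lem:clock}(b). With empty labels, this defines the scheme of level $R+1$.

We now construct a random scheme of level $i\le R$, with parameters $(a,L)$. Draw the following objects independently:
\begin{itemize}
\item $n^6$ random schemes $(\ell^m,M^m)$ of level $i+1$;
\item a uniform index $I\in\{1,\dots,n^6\}$ and a uniform shift $\theta\in[0,1)$;
\item for each $j=1,\dots,n$, a procedure from Lemma \ref{lem:select} with parameter $h_j=h(a,j)/10\in[n^{-2},n]$.
\end{itemize}
Anchors will be selected using all $n^6$ schemes, while labels will use only scheme $I$. This keeps the selection from favoring anchors at which the labeling scheme happens to perform badly.

\medskip
\textbf{Anchors.} Fix $p=(x,\pi)$ and $j\ge1$. For $\pi'\ge\pi$ put
\[
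\Delta(\pi')=\bigl|\psi_a(V_a(\pi,\pi'))-\psi_a((j-\tfrac12)L)\bigr|,
\]
and let $z(\pi')$ be the vector with coordinates
\begin{align*}
z_0&=\tfrac12\Bigl(\min_{\pi''\ge\pi}\Delta(\pi'')-\Delta(\pi')\Bigr),\\
z_{\alpha,\rho}&=\bigl(\rho-\varrho(A(\pi,\pi'),\alpha)\bigr)^+,\\
z_{m,w,\alpha,\rho}&=M^m_{w,\alpha,\rho}(x,\pi').
\end{align*}
There are $n^{O(r^2)}$ coordinates, all in $[-n,n]$. Apply the $j$th procedure to the sequence $Z_j(p)=(z(\pi'))_{\pi'\ge\pi}$. Call the selected index $\pi_j$ and the certificate $\hat z^j(p)$. For $j=0$, put $\pi_0=\pi$ and $\hat z^0(p)=z(\pi)$, omitting coordinate $0$.

Suppose that a coupling of two walks has width $d$ and contains $(\pi,\bar\pi)$. Its part from that pair onward couples the two sequences $Z_j$ with width at most $d$, by Lemma \ref{lem:clock}(b) and the Lipschitz property of $M^m$. By Lemma \ref{lem:select}(c), each $\hat z^j$ is therefore $1$-Lipschitz in $p$.

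\medskip
\textbf{Labels.} Put $\mathrm{dig}(v)=\max\{0,\lfloor v/L-\theta\rfloor\}$. For $\tau\ge\pi$, let $j=\mathrm{dig}(V_a(\pi,\tau))$. Define $\ell_p(\tau)$ to be the digit $j$ followed by $\ell^I_{(x,\pi_j)}(\tau)$. The next claim shows that this is well defined. The labels are then non-decreasing in $\tau$.

\begin{claim}\label{cl:window}
With this notation, $\pi\le\pi_j\le\tau$ and $V_a(\pi_j,\tau)\le3L$.
\end{claim}

\begin{proof}
We have $V_a(\pi,\tau)<(j+2)L$, which settles the case $j=0$. Let $j\ge1$ and $v=(j-\frac12)L$. Since $V_a(\pi,\tau)\ge jL$, some $\pi''$ has $V_a(\pi,\pi'')\in[v,v+1]$. Thus
\[
\min\Delta\le\psi_a'(v)\le6h(a,j)/L\le h(a,j)/4 .
\]
Lemma \ref{lem:select}(a) gives $\Delta(\pi_j)\le\min\Delta+2h_j<h(a,j)/2$. By Lemma \ref{lem:clock}(d), $(j-1)L<V_a(\pi,\pi_j)<jL$. Both assertions follow.
\end{proof}

\textbf{Margins.} Let $\alpha_1,\alpha_2$ be centers and $\rho_1$ a radius. Say that $(\alpha_1,\alpha_2,\rho_1)$ \emph{fits} $(j,\alpha,\rho)$ if every $\beta\in\mathbb A$ with $\varrho(\beta,\alpha_1+\alpha_2)<2\rho_1$ satisfies
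\[
\varrho(\beta,\alpha)<\rho\qquad\text{and}\qquad\mathrm{dig}(\beta_a)=j .
\]
This condition does not involve $p$. For the word $jw$, define
\begin{equation}\label{eq:margin}
M_{jw,\alpha,\rho}(p)=\max_{(\alpha_1,\alpha_2,\rho_1)\text{ fits }(j,\alpha,\rho)}
\min\bigl\{\hat z^j_{\alpha_1,\rho_1}(p),\ \hat z^j_{I,w,\alpha_2,\rho_1}(p)\bigr\},
\end{equation}
where an empty maximum is $0$. This function is $1$-Lipschitz.

Suppose that it is positive, and take a maximizing triple. Lemma \ref{lem:select}(b), or the definition if $j=0$, gives $\varrho(A(\pi,\pi_j),\alpha_1)<\rho_1$ and $M^I_{w,\alpha_2,\rho_1}(x,\pi_j)>0$. So there is $\tau\ge\pi_j$ such that $\ell^I_{(x,\pi_j)}(\tau)$ begins with $w$ and $\varrho(A(\pi_j,\tau),\alpha_2)<\rho_1$. By Lemma \ref{lem:clock}(a),(c), the fitting condition applies to $\beta=A(\pi,\tau)$. Hence $\ell_p(\tau)$ begins with $jw$ and $\varrho(A(\pi,\tau),\alpha)<\rho$. We have thus obtained a scheme of level $i$ for every outcome of the randomness.

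\medskip
It remains to show that the margin of any given index is usually large. Fix a scale $\delta$, let $i_\delta$ be the number of the level $(\delta,\delta)$, and put
\[
H_\delta=\frac{h(\delta,3b)}{10}=\frac{\delta}{180\,b\log n}<n .
\]
Call a triple $(x,\pi,\tau)$ with $\pi\le\tau$ \emph{admissible} at a level $i\le i_\delta$, with parameters $(a,L)$, if $V_a(\pi,\tau)\le3bL$. At level $i_\delta+1$, call every triple admissible.

\begin{lemma}\label{lem:large}
There is $\kappa=(\log n)^{O(1)}$ with the following property. Let $(x,\pi,\tau)$ be admissible at level $i\le i_\delta+1$. In a random scheme of level $i$, let $w$ consist of the first $i_\delta+1-i$ digits of $\ell_{(x,\pi)}(\tau)$. Put $\alpha=\lfloor A(\pi,\tau)\rfloor$. Then there is a random variable $X\in[2,n]$ with $\E X\le\kappa^{i_\delta+2-i}$ such that
\[
M_{w,\alpha,\rho}(x,\pi)\ge\rho/X\qquad\text{for every integer $\rho$ with }X\le\rho\le H_\delta .
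\]
\end{lemma}

\begin{proof}
We use downward induction on $i$. For $i=i_\delta+1$, formula \eqref{eq:empty} gives a margin of at least $\rho-1/2$, so $X=2$ works. Now let $i\le i_\delta$ have parameters $(a,L)$, and note that $a\ge\delta$.

\medskip
\textbf{Step 1: definition of $X$.}
Let $S$ be the set of $\pi'\in[\pi,\tau]$ for which $(x,\pi',\tau)$ is admissible at level $i+1$. This set is not random. For $\pi'\in S$, let $X^m(\pi')$ be the variable that the induction hypothesis supplies for scheme $m$.

Put $j=\mathrm{dig}(V_a(\pi,\tau))\le3b$. If $i<i_\delta$, the next level is $(a,L/b)$ or $(a/b,n)$. So $\pi_j\in S$ in all cases, by Claim \ref{cl:window} and the fact that every clock is at most $n$. If $j\ge1$, then $h_j\ge H_\delta$, and we let $K$ be the variable of Lemma \ref{lem:select}(d) for $Z_j(x,\pi)$. If $j=0$, let $K=1$. Let $\zeta$ be the distance from $V_a(\pi,\tau)/L-\theta$ to $\Z$, which is uniform on $[0,1/2]$. Put
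\[
X'=X^I(\pi_j),\qquad X=\min\{n,\ 8KX'/\zeta\}.
\]

\textbf{Step 2: the margin.}
Suppose that $X\le\rho\le H_\delta$. Then $X=8KX'/\zeta$, because $H_\delta<n$. Set
\[
\rho_1=\lfloor\zeta\rho/4\rfloor\ge\zeta\rho/8\ge KX',\qquad
\alpha_1=\lfloor A(\pi,\pi_j)\rfloor,\qquad\alpha_2=\lfloor A(\pi_j,\tau)\rfloor .
\]
If $\varrho(\beta,\alpha_1+\alpha_2)<2\rho_1$, Lemma \ref{lem:clock}(c) gives
\[
\varrho(\beta,A(\pi,\tau))<2\rho_1+1\le3\rho_1<\zeta h(a,3b).
\]
It follows that $\varrho(\beta,\alpha)<4\rho_1\le\rho$. Also, Lemma \ref{lem:clock}(d) gives $|\beta_a-V_a(\pi,\tau)|<\zeta L$, so $\mathrm{dig}(\beta_a)=j$. Thus $(\alpha_1,\alpha_2,\rho_1)$ fits $(j,\alpha,\rho)$.

Write $w=jw'$. We have $2\le X'\le\rho_1\le H_\delta$. At the selected index $\pi_j$, the coordinate $z_{\alpha_1,\rho_1}$ is at least $\rho_1-1/2\ge\rho_1/X'$. The coordinate $z_{I,w',\alpha_2,\rho_1}$ is at least $\rho_1/X'$ by the induction hypothesis. Since $1\le\rho_1/X'\le H_\delta$, Lemma \ref{lem:select}(d) (or the definition of $\hat z^0$) and \eqref{eq:margin} give
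\[
M_{w,\alpha,\rho}(x,\pi)\ge\frac{\rho_1}{KX'}\ge\frac\rho X .
\]

\textbf{Step 3: the expectation.}
Let $X^*=\max_{\pi'\in S}n^{-6}\sum_mX^m(\pi')$. Each of these at most $n+1$ averages has mean at most $\kappa^{i_\delta+1-i}$ and standard deviation at most $n/n^3$. Bounding the largest deviation by the sum of the absolute deviations gives
\[
\E X^*\le\kappa^{i_\delta+1-i}+1\le2\kappa^{i_\delta+1-i}.
\]
Now use $X\le8\min(n,1/\zeta)\min(n,K)X'$ and integrate in the following order.
\begin{enumerate}
\item The variables $\zeta$, $K$ and $\pi_j$ do not depend on $I$. Averaging over $I$ replaces $X'$ by at most $X^*$.
\item With $\theta$ and the $n^6$ schemes fixed, the sequence $Z_j$ is fixed. Averaging over the selection replaces $\min(n,K)$ by $O((r^2\log n)^6)$.
\item The variables $\zeta$ and $X^*$ are independent, and $\E\min(n,1/\zeta)=O(\log n)$.
\end{enumerate}
Since $r\le\log n$, the induction closes with $\kappa=O(\log^{19}n)$.
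\end{proof}

\subsection{The stable random rule}\label{sec:mainproof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1: the measures.}
Draw a random scheme of level $1$. For a word $w$, let $J(w)\subset[0,1)$ be the half-open interval of numbers whose expansion in base $n+1$ begins with $w$. Let $s$ have walk $x$ and times $T_\tau$. Let $w_\tau$ be the word $\ell_{(x,0)}(\tau)$ followed by the digit $\tau$. These words increase strictly with $\tau$.

Let $F_s$ map each $[T_\tau,T_{\tau+1})$ affinely and increasingly onto $J(w_\tau)$, and put $F_s(1)=1$. Then $F_s$ is strictly increasing and right-continuous, so it defines a transport rule. Each measure consists of a piecewise constant density and finitely many atoms.

\medskip
\textbf{Step 2: a nearby signal contains the same prefix.}
For $t=1$ the mismatch is $|s(1)-\phi(1)|\le d_F(s,\phi)$. So let $t\in[T_\tau,T_{\tau+1})$. For each scale $\delta$, apply Lemma \ref{lem:large} to $(x,0,\tau)$ at level $1$. Let $X$ be the largest of the $r$ resulting variables. Then $\E X\le r\kappa^{R+1}$, and $X$ does not depend on $\phi$.

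Let $\phi\in\X_{n,1}$ have walk $\bar x$ and times $\bar T_\tau$, and put $\eta=d_F(s,\phi)+2$. A signal stays within $1$ of the current term of its walk, and every pair of warps induces a coupling of the two walks. Hence $\dist(x,\bar x)\le\eta$.

Put $\Theta=360\,b\,\eta X\log n$. If $\Theta\ge n$, the mismatch is at most $2n+2+\eta\le5\Theta$. Otherwise, take the least scale $\delta>\Theta$, so that $\delta\le b\Theta$. Then $H_\delta>2\eta X$, and so $\rho=\lfloor H_\delta\rfloor>\eta X$. With $w$ and $\alpha$ as in Lemma \ref{lem:large},
\[
M_{w,\alpha,\rho}(\bar x,0)\ge M_{w,\alpha,\rho}(x,0)-\eta\ge\rho/X-\eta>0 .
\]
By Definition \ref{def:scheme}, some index $\bar\tau$ of $\bar x$ has a label beginning with $w$ and satisfies
\[
|\bar x_{\bar\tau}-x_\tau|\le2\rho+|\bar x_0-x_0|\le3\rho .
\]

\textbf{Step 3: the mismatch.}
The indices of $\bar x$ whose labels begin with $w$ form an interval $[\tau_1,\tau_2]$ containing $\bar\tau$. They reach level $(\delta,\delta)$ with the same anchor, and they receive the same digit there. Thus $\bar V_\delta(\tau_1,\tau_2)\le2\delta$. By Lemma \ref{lem:clock}(a), any two values of $\bar x$ on this interval differ by at most $4\delta$.

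By construction, $F_s(t)\in J(w)$, and $g_\phi$ maps $J(w)$ into $[\bar T_{\tau_1},\bar T_{\tau_2+1}]$. Therefore
\[
|s(t)-\phi(g^s_\phi(t))|\le1+3\rho+4\delta+1\le5\delta\le5b\Theta .
\]
Since $\eta\le2(d_F(s,\phi)+1)$, inequality \eqref{eq:main} holds with $Y=3600\,b^2X\log n$. Its expectation is at most $n^{2/r}(\log n)^{O(r^2)}$. Integrating in $t$, for both orders of the pair, gives \eqref{eq:cost}.

\medskip
\textbf{Step 4: the running time.}
The recursion involves $n^{O(R)}$ schemes. For a given walk we tabulate, from level $R+1$ up to level $1$, their labels and margins at every pointer $\pi$. Each table has $n^{O(r^2)}$ entries. Each entry costs $n^{O(r^2)}$ operations by Lemma \ref{lem:select}, since the fitting condition is a coordinatewise comparison of intervals.

To obtain the transport maps, merge the two sorted lists of words $w_\tau$. Two of the intervals $J(w_\tau)$ are either equal or disjoint, so each time interval of one signal is sent either affinely onto a time interval of the other or to a single point. The merge takes $O(r^2)$ operations per index.
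\end{proof}

\subsection{Relation with CDTW and the classification problem}\label{sec:cons}

\begin{proof}[Proof of Theorem \ref{thm:sqrt}]
For part 1, note that $1$-Lipschitz signals belong to $\X_{n,\eps}$. Parametrize any warping path on $[0,2]$ by $g_1+g_2$. Its mismatch is then a $1$-Lipschitz function, and its cost is the integral of that function. If the maximum mismatch is $m$, the cost is at least
\[
\int_0^{\min(m,1)}(m-u)\,du\ge\tfrac12\min(m^2,m).
\]
Taking paths whose costs tend to $\CDTW(s,\phi)\le c\le1/2$ gives $d_F(s,\phi)\le\sqrt{2c}$. Now apply \eqref{eq:cost}.

For part 2, put $h=\sqrt{c/2}\le1/8$. We use three signals, each of which moves at unit speed apart from one pause of duration $1-4h\ge1/2$.
\begin{itemize}
\item $s_+$ follows $0\to h\to-h\to0$ and pauses at $h$.
\item $s_-$ follows the same route and pauses at $-h$.
\item $\phi$ follows $0\to-h\to h\to0$ and pauses at its start.
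\end{itemize}
Then $\CDTW(s_+,s_-)=0$. Matching the positive excursions of $s_+$ and $\phi$ leaves two excursions of area $h^2$ to be matched with the value $0$. So $\CDTW(s_+,\phi)\le2h^2=c$. Matching the negative excursions gives $\CDTW(s_-,\phi)\le c$.

Suppose that, for some rule, the three values of $d_R$ sum to less than $h/2$. Average over the pause of $s_+$. There is a time $t$ in it at which the mismatches with $s_-$ and with $\phi$ are both below $h$. At $u=F_{s_+}(t)$, both $s_-(g_{s_-}(u))$ and $\phi(g_\phi(u))$ are then positive. Averaging over the pause of $s_-$ gives $u'$ at which both are negative. The route of $s_-$ forces $u<u'$, while that of $\phi$ forces $u'<u$.

This contradiction shows that the sum is at least $h/2$ for every rule. So for every random rule, one of the three pairs has expected cost at least $h/6\ge\sqrt c/9$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
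All samples belong to $\X_{n,\eps}$ by \eqref{eq:count}. Let $s$ be the new sample, and let $s_0$ be a training sample from the same atomic class. Then $d_F(s,s_0)\le2\sigma$, so \eqref{eq:cost} gives $\E\,d_R(s,s_0)\le12D_r(n)\sigma$. By \eqref{eq:lower}, every training sample of another class has $d_R$ at least $\Gamma$ from $s$, for every seed. An error therefore requires $d_R(s,s_0)\ge\Gamma$. Markov's inequality completes the proof.
\end{proof}

\subsection{Deterministic rules}\label{sec:det}

\begin{proof}[Proof of Proposition \ref{prop:det}]
Rescale so that $\eps=1/k$. A \emph{tooth} is a linear rise from $0$ followed by a linear return. We define a closed chain of signals $s_0,\dots,s_{2k}$. For $0\le m\le k$:
\begin{itemize}
\item $s_m$ has $4k$ teeth of height $1$, followed by $k$ teeth of height $m/k$;
\item $s_{k+m}$ has $k$ teeth of height $1-m/k$, followed by $4k$ teeth of height $1$.
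\end{itemize}
Teeth of height $0$ are omitted and all signals have constant speed, so $s_{2k}=s_0$. Consecutive signals have Fr\'echet distance at most $\eps$. Each has variation at most $10k$ and so belongs to $\X_{n,\eps}$.

Suppose that all mismatches between consecutive signals, in both orders, are at most some $\beta\in(0,1/3)$. Put $f_m=s_m\circ g_{s_m}$. Then $|f_m-f_{m+1}|\le\beta$ on the closures of the ranges of $F_{s_m}$ and $F_{s_{m+1}}$. On each complementary interval both functions are constant. Hence $\|f_m-f_{m+1}\|_\infty\le\beta$. Let $v_m(u)$ and $v^*_m(u)$ be the variations of $f_m$ on $[0,u]$ and on $[u,1]$.

\begin{claim}[See proof below]\label{cl:slide}
If $m<k$ and $v_m(u)\le8k-1$, then $|v_{m+1}(u)-v_m(u)|\le3\beta$. For $k\le m<2k$, the same holds with $v^*$ in place of $v$.
\end{claim}

Choose $u$ with $v_0(u)=4k$. Since $3\beta<1$, the claim gives $3k<v_k(u)<5k$. The total variation of $f_k$ is $10k$, so $5k<v_k^*(u)<7k$. Another $k$ applications of the claim give $v^*_{2k}(u)>4k$. But $f_{2k}=f_0$ has total variation $8k$, so $v^*_{2k}(u)=4k$. This is a contradiction.
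\end{proof}

\begin{proof}[Proof of Claim \ref{cl:slide}]
Let $m<k$, and write $v=v_m$ and $v'=v_{m+1}$. While both are at most $8k$, the values of $f_m$ and $f_{m+1}$ are the distances of $v$ and $v'$ to $2\Z$. So one of $v-v'$ and $v+v'$ is within $\beta$ of $2\Z$.

If the claim fails at $u$, then $|v-v'|$ first reaches some value $\beta'\in(3\beta,1)$ at a time $u_1\le u$. Up to that time both variations are at most $8k$. Let $u_0$ be the last earlier time with $|v-v'|=\beta$. On $(u_0,u_1]$, the sum $v+v'$ must stay within $\beta$ of $2\Z$, so by continuity it increases by at most $2\beta$. Since $v$ and $v'$ are non-decreasing, it also increases by at least $\beta'-\beta>2\beta$, a contradiction. The second assertion follows by reversing time.
\end{proof}

\section{Appendix: Exponential Shifts}

The following fact is standard; see \cite{MPX}.

\begin{lemma}\label{lem:exp}
Let $c_1,\dots,c_k$ be real numbers, with $k\ge2$. Let $\xi_1,\dots,\xi_k$ be independent exponential variables of mean $\mu$. The two largest values of $c_j+\xi_j$ differ by at most $g$ with probability at most $g/\mu$.
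\end{lemma}

\begin{proof}
For every real $y$ we have $\Pr(\xi_j>y+g)\ge e^{-g/\mu}\Pr(\xi_j>y)$. Conditioning on the other variables, the probability that $j$ wins by more than $g$ is at least $e^{-g/\mu}$ times the probability that $j$ wins. Sum over $j$ and use $1-e^{-g/\mu}\le g/\mu$.
\end{proof}

\end{document}
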